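\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dspace}{\mathcal{D}}
\newcommand{\obs}[1]{P_{\text{obs},#1}}
\newcommand{\KL}[2]{KL(#1\,\|\,#2)}

\title{A Short Convergence Proof for Iterative Data-Consistent Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Calibrating a model against several unpaired datasets calls for one probability measure on the parameters that has several prescribed push-forwards. Iterative Data-Consistent Inversion (DCI) seeks this measure by enforcing the constraints in cyclic order. Jiang, Butler, Wildey, Kutta, and Wang proved that the iterates converge to the I-projection of the initial measure under two hypotheses: some solution has finite Kullback-Leibler (KL) divergence from the initial measure, and the iterates obey an asymptotic entropy-consistency condition. We give a short, self-contained proof of their theorem. A single estimate on the pointwise minimum of the densities in one cycle shows that the square roots of the densities form a Cauchy sequence in $L^2$, and Fatou's lemma identifies the limit. The proof needs no weak compactness, no disintegration, and no prior existence result for the I-projection. It also never uses the entropy-consistency condition, which can therefore be dropped. An example shows that this condition can fail.
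\end{abstract}

%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%

The inputs of a computational model often vary from trial to trial and are seen only through certain quantities of interest (QoI). When the data come from $k$ separate experiments, each experiment supplies a QoI map $\phi_i$ and an observed probability measure $\obs{i}$. The generalized stochastic inverse problem (GSIP) of Jiang, Butler, Wildey, Kutta, and Wang~\cite{JBW+26} asks for a probability measure $P$ on the inputs with $P\circ\phi_i^{-1}=\obs{i}$ for every $i$. Their method, iterative Data-Consistent Inversion (DCI), starts from an initial measure $P^0$ and re-weights it to fit each constraint in turn. For coordinate maps on a product space, this is the classical iterative proportional fitting procedure (IPFP).

The main result of~\cite{JBW+26} is its Theorem 5.1, which we always cite in the corrected form of November 2026. It states that the iterates converge to the solution of the GSIP closest to $P^0$ in Kullback-Leibler (KL) divergence, provided that some solution has finite divergence and that the iterates satisfy an asymptotic entropy-consistency condition. The proof moves the iteration to a product data space. There, weak compactness in $L^1$ and weak lower semicontinuity produce a minimizer and a lower bound for the entropies of the iterates. The entropy-consistency condition supplies the matching upper bound, and disintegration carries the conclusion back to the parameter space.

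This work makes two contributions.
\begin{enumerate}
    \item \textbf{An Elementary Proof:} We prove the theorem directly on the parameter space. Once the updates are defined, the only tools are the inequality $\log s\leq s-1$, the Cauchy-Schwarz inequality, the completeness of $L^2$, and Fatou's lemma. Existence and uniqueness of the minimizer come out of the same argument.
    \item \textbf{Removal of the Entropy-Consistency Condition:} The proof uses only the existence of a solution with finite divergence. This hypothesis is necessary for KL convergence to a minimizer of finite divergence, and it can be checked without knowing the iterates.
\end{enumerate}

We now place the argument among earlier ones. Csisz\'ar~\cite{Csiszar1975} proved convergence of cyclic I-projections onto linear families on a finite set. For bivariate densities, R\"uschendorf~\cite{Ruschendorf1995} recorded the conjecture that the IPFP converges in general and verified it under regularity conditions. Shi and Estep~\cite{ShiEstep2026} follow his strategy for push-forward constraints. They assume that the re-weighting factors are uniformly bounded and that their accumulated logarithms are uniformly integrable, and they deduce the entropy-consistency condition and uniform integrability of the densities. For two marginals $\mu,\nu$ and an initial measure proportional to $e^{-c}\,d(\mu\otimes\nu)$, Nutz and Wiesel~\cite{NW23} prove convergence for continuous $c\geq0$ with an exponential moment. Brannan and Gerolin~\cite{BG27} recently treated integrable $c$ with an integrable separable lower bound, using duality and compactness. We know of no earlier proof that assumes only a feasible measure of finite divergence.

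Several of our ingredients are borrowed. Lemma~\ref{lemma:pythagoras} is the Pythagorean identity of~\cite{Csiszar1975}, which is also the starting point of~\cite{Ruschendorf1995, JBW+26, ShiEstep2026}. Obtaining an I-projection from a Cauchy sequence and Fatou's lemma also goes back to~\cite{Csiszar1975}, where the sequence is a minimizing sequence of feasible measures. Using square-summability of the steps to make an accumulated error vanish along a subsequence is the device of Boyle and Dykstra~\cite{BD86} for projections in Hilbert space. The ingredient that we believe to be new is the pointwise minimum over one cycle, which makes their device work for the KL divergence.

Section~\ref{sec:background} fixes the notation and recalls the hypotheses of~\cite{JBW+26}. Section~\ref{sec:KL} proves two standard facts about the KL divergence. The convergence theorem is proved in Section~\ref{sec:convergence}. Section~\ref{sec:example} gives the example, which is not needed for the proof, and Section~\ref{sec:conclusions} concludes.

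%%%%%%%%%%%%
\section{Iterative DCI: Background and Notation}\label{sec:background}
%%%%%%%%%%%%

Let $(\Lambda,\B_\Lambda,P^0)$ be a probability space. For $1\leq i\leq k$, let $\phi_i$ be a measurable map from $\Lambda$ to a probability space $(\dspace_i,\B_{\dspace_i},\obs{i})$. These spaces are subsets of Euclidean spaces in~\cite{JBW+26}, but here they may be arbitrary. Define the sets of probability measures
\begin{equation*}
    \p_i:=\{P\ll P^0\,:\,P\circ\phi_i^{-1}=\obs{i}\},\qquad \p:=\bigcap_{i=1}^k\p_i,
\end{equation*}
and extend $\phi_i$, $\obs{i}$, and $\p_i$ to all $i\geq1$ with period $k$. A minimizer of $\KL{P}{P^0}$ over $P\in\p$ is called an {\em I-projection} of $P^0$ onto $\p$.

The $n$th DCI update is well-defined when $\obs{n}\ll P^{n-1}\circ\phi_n^{-1}$, and it is then given by
\begin{equation}\label{eq:update}
    dP^n=r_n\,dP^{n-1},\qquad r_n:=\frac{d\obs{n}}{d(P^{n-1}\circ\phi_n^{-1})}\circ\phi_n:\Lambda\to[0,\infty).
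\end{equation}
This is the density form of the update in~\cite{JBW+26}, which integrates the conditionals of $P^{n-1}$ given $\phi_n$ against $\obs{n}$. Pushing~\eqref{eq:update} forward through $\phi_n$ shows that $P^n\in\p_n$. Since $r_n$ is a function of $\phi_n$,
\begin{equation}\label{eq:law}
    r_n\text{ has the same distribution under every }P\in\p_n\text{ as under }P^n.
\end{equation}
We write $p_n:=r_1\cdots r_n$ for the density of $P^n$ with respect to $P^0$, with $p_0:=1$, and we denote the size of the $n$th step by
\begin{equation*}
    \delta_n:=\KL{P^n}{P^{n-1}}=\int\log r_n\,dP^n.
\end{equation*}

Theorem 5.1 of~\cite{JBW+26} assumes that $\KL{P^\dagger}{P^0}<\infty$ for some $P^\dagger\in\p$, and that the joint push-forwards $Q^m:=P^m\circ(\phi_1,\ldots,\phi_k)^{-1}$ satisfy the entropy-consistency condition
\begin{equation}\label{eq:consistency}
    \liminf_{n\to\infty}\left[\KL{Q^{kn}}{Q^0}-\sum_{m=1}^{kn}\KL{Q^m}{Q^{m-1}}\right]\leq0.
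\end{equation}
It concludes that there is a unique I-projection $P^\infty$, that $\KL{P^\infty}{P^n}\to0$, and that $P^n\to P^\infty$ in total variation.

%%%%%%%%%%%%
\section{Two Standard Properties of the KL Divergence}\label{sec:KL}
%%%%%%%%%%%%

Let $\|\cdot\|$ denote the norm of $L^2(P^0)$. For nonnegative $f,g\in L^1(P^0)$, set
\begin{equation*}
    \KL{f}{g}:=\int\left(f\log\frac fg-f+g\right)dP^0,
\end{equation*}
where $0\log(0/y)=0$ for $y\geq0$ and $x\log(x/0)=\infty$ for $x>0$. For probability densities, this is the usual divergence between the corresponding measures. Taking $s=t^{-1/2}$ in $\log s\leq s-1$ gives
\begin{equation}\label{eq:log}
    -\log t\leq2\,(t^{-1/2}-1),\qquad t>0.
\end{equation}
With $t=x/y$, this rearranges to $(\sqrt x-\sqrt y)^2\leq x\log(x/y)-x+y$, which also holds if $xy=0$. Hence, the integrand defining $\KL{f}{g}$ is nonnegative, and
\begin{equation}\label{eq:hellinger}
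    \|\sqrt f-\sqrt g\|^2\leq\KL{f}{g}.
\end{equation}

The second property says that each update lowers the divergence from every solution by the same amount.

\begin{lemma}\label{lemma:pythagoras}
If $\p\neq\emptyset$, then all the updates are well-defined. For every $P\in\p$ and $n\geq0$, we have the identity in $[0,\infty]$
\begin{equation}\label{eq:pythagoras}
    \KL{P}{P^0}=\KL{P}{P^n}+\sum_{m=1}^n\delta_m.
\end{equation}
\end{lemma}

\begin{proof}
Let $P\in\p$, so that $P\ll P^0$. If $P\ll P^{n-1}$, then $\obs{n}=P\circ\phi_n^{-1}\ll P^{n-1}\circ\phi_n^{-1}$, so $P^n$ is well-defined. By~\eqref{eq:law}, $P(r_n=0)=P^n(r_n=0)=0$, so $P\ll P^n$. By induction this holds for all $n$, and
\begin{equation*}
    \log\frac{dP}{dP^0}=\log\frac{dP}{dP^n}+\sum_{m=1}^n\log r_m\qquad P\text{-a.e.}
\end{equation*}
The $P$-integrals of the terms on the right are $\KL{P}{P^n}$ and, by~\eqref{eq:law}, $\delta_1,\ldots,\delta_n$. They all lie in $[0,\infty]$, so they may be added.
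\end{proof}

%%%%%%%%%%%%
\section{Convergence of Iterative DCI}\label{sec:convergence}
%%%%%%%%%%%%

We first describe the idea. If $P^n$ satisfied all $k$ constraints, then~\eqref{eq:law} would give $\KL{P^n}{P^N}=\delta_{N+1}+\cdots+\delta_n$ for $N\leq n$, which by~\eqref{eq:hellinger} is a Cauchy estimate. In general, $P^n$ satisfies only one constraint, and it may put too much mass where some $r_m$ is large. We therefore replace $p_n$ by the minimum of $k$ consecutive densities. This minimum lies below a member of each $\p_i$, so none of its push-forwards has too much mass anywhere. The effect of the missing mass is bounded by the Cauchy-Schwarz inequality.

\begin{theorem}\label{thm:main}
Suppose that $\KL{P^\dagger}{P^0}<\infty$ for some $P^\dagger\in\p$. Then $P^0$ has a unique I-projection $P^\infty$ onto $\p$, $\KL{P^\infty}{P^n}\to0$, and $P^n\to P^\infty$ in total variation.
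\end{theorem}

\begin{proof}
Let $T_N:=\sum_{m>N}\delta_m$. By~\eqref{eq:pythagoras},
\begin{equation}\label{eq:lower}
    T_0\leq\KL{P}{P^0}\quad\text{for all }P\in\p.
\end{equation}
Taking $P=P^\dagger$ shows that $T_0<\infty$, and so $T_N\to0$.

\medskip
\noindent{\bf Step 1 (Take the minimum over one cycle):}
For $n\geq1$, define
\begin{equation*}
    q_n:=\min(p_n,\ldots,p_{n+k-1}),\qquad b_n:=\sum_{n<l<n+k}\sqrt{\delta_l}.
\end{equation*}
Let $n\leq j<n+k$. Pointwise, $0\leq\sqrt{p_j}-\sqrt{q_n}\leq\sum_{n<l<n+k}|\sqrt{p_l}-\sqrt{p_{l-1}}|$, so~\eqref{eq:hellinger} gives $\|\sqrt{p_j}-\sqrt{q_n}\|\leq b_n$. Since $p_j-q_n\leq2\sqrt{p_j}\,(\sqrt{p_j}-\sqrt{q_n})$, the Cauchy-Schwarz inequality yields, for every measurable $g\geq0$,
\begin{equation}\label{eq:CS}
    \int g\,(p_j-q_n)\,dP^0\leq2b_n\left(\int g^2\,dP^j\right)^{1/2}.
\end{equation}

\medskip
\noindent{\bf Step 2 (Bound its divergence from the earlier iterates):}
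Given $1\leq m\leq n$, choose $j\equiv m\pmod k$ with $n\leq j<n+k$, so that $P^j\in\p_m$. Let $g:=|r_m^{-1/2}-1|$ where $r_m>0$. Where $r_m=0$, we have $p_j=q_n=0$, and we set $g:=0$. By~\eqref{eq:law} and~\eqref{eq:hellinger},
\begin{equation*}
    \int\log r_m\,dP^j=\delta_m<\infty,\qquad
    \int g^2\,dP^j=\int g^2\,dP^m\leq\|\sqrt{p_{m-1}}-\sqrt{p_m}\|^2\leq\delta_m.
\end{equation*}
Since $0\leq q_n\leq p_j$, we may apply~\eqref{eq:log} and then~\eqref{eq:CS} to get
\begin{equation*}
    \int q_n\log r_m\,dP^0=\delta_m+\int(-\log r_m)(p_j-q_n)\,dP^0\leq\delta_m+4b_n\sqrt{\delta_m}.
\end{equation*}
Now let $0\leq N\leq n$. We have $q_n\leq p_n=p_N\,r_{N+1}\cdots r_n$, and~\eqref{eq:CS} with $g=1$ gives $1-\int q_n\,dP^0\leq2b_n$. Using $\sum_{m\leq n}\sqrt{\delta_m}\leq\sqrt{nT_0}$, we obtain
\begin{equation}\label{eq:key}
    \KL{q_n}{p_N}\leq2b_n+\sum_{m=N+1}^n\int q_n\log r_m\,dP^0\leq T_N+\varepsilon_n,
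\end{equation}
where $\varepsilon_n:=(2+4\sqrt{T_0})\sqrt n\,b_n$.

\medskip
\noindent{\bf Step 3 (Construct the limit):}
Since $\sum_nb_n^2\leq k^2T_0<\infty$ while $\sum_n1/n=\infty$, there is a subsequence along which $nb_n^2\to0$, and hence $\varepsilon_n\to0$. Apply the triangle inequality through $\sqrt{q_n}$, use~\eqref{eq:hellinger} and~\eqref{eq:key}, and let $n\to\infty$ along this subsequence. This gives
\begin{equation*}
    \|\sqrt{p_M}-\sqrt{p_N}\|\leq\sqrt{T_M}+\sqrt{T_N}\quad\text{for all }M,N\geq0.
\end{equation*}
Thus, the whole sequence $\sqrt{p_N}$ converges in $L^2(P^0)$ to a limit $\sqrt{p_\infty}$ of norm one. Since $\int|p_N-p_\infty|\,dP^0\leq2\|\sqrt{p_N}-\sqrt{p_\infty}\|$, the measures $P^N$ converge in total variation to the probability measure $P^\infty$ with density $p_\infty$. For each $i$, the iterates $P^i,P^{i+k},P^{i+2k},\ldots$ all lie in $\p_i$, so $P^\infty\in\p$.

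\medskip
\noindent{\bf Step 4 (Identify the limit):}
Since $\|\sqrt{p_n}-\sqrt{q_n}\|\leq b_n\to0$, we can refine the subsequence so that $q_n\to p_\infty$ almost everywhere. The integrand in $\KL{q_n}{p_N}$ is nonnegative and is a lower semicontinuous function of the value of $q_n$, so Fatou's lemma and~\eqref{eq:key} give
\begin{equation*}
    \KL{P^\infty}{P^N}\leq T_N\quad\text{for all }N\geq0.
\end{equation*}
Letting $N\to\infty$ proves convergence in KL divergence. Taking $N=0$ and comparing with~\eqref{eq:lower} shows that $P^\infty$ is an I-projection and that the minimum value is $T_0$. Finally, any I-projection $P$ has $\KL{P}{P^N}=T_N\to0$ by~\eqref{eq:pythagoras}, so $P=P^\infty$ by~\eqref{eq:hellinger}.
\end{proof}

\begin{rem}
Theorem~\ref{thm:main} has all the conclusions of~\cite[Theorem 5.1]{JBW+26} and omits the hypothesis~\eqref{eq:consistency}. The two proofs share the identity~\eqref{eq:pythagoras}. Beyond it, the proof in~\cite{JBW+26} uses the $f$-divergence optimality of a DCI update (Lemma 3.1 there), weak $L^1$ compactness of sets of bounded entropy together with weak lower semicontinuity and strict convexity (Lemma 5.2 there), the data-processing and Pinsker inequalities, the disintegration theorem, and the KL chain rule. Here, the estimates~\eqref{eq:hellinger} and~\eqref{eq:key} take the place of all of these.
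\end{rem}

Taking the $\phi_i$ to be coordinate maps gives the convergence conjectured for the IPFP (see~\cite{Ruschendorf1995}), for any number of marginals.

\begin{corollary}
Let $P^0$ be a probability measure on a product of $k$ measurable spaces. If some coupling of $k$ prescribed marginals has finite KL divergence from $P^0$, then the IPFP started at $P^0$ converges in total variation to the unique coupling of least divergence.
\end{corollary}

%%%%%%%%%%%%
\section{An Example Without Entropy Consistency}\label{sec:example}
%%%%%%%%%%%%

We show that~\eqref{eq:consistency} does not follow from the hypothesis of Theorem~\ref{thm:main}. The example also shows why the estimate~\eqref{eq:key} is made for $q_n$: the divergence $\KL{p_n}{p_0}$ can be infinite.

\subsection{Setup}

Let $k=2$ and $\Lambda=\{1,2,\ldots\}\times\{1,2,3\}$, with QoI maps $\phi_1(j,l)=(j,\min(l,2))$ and $\phi_2(j,l)=(j,\max(l,2))$. Give the three points of the $j$th block the masses
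\begin{equation*}
    P^\dagger(j,\cdot)=c\,2^{-j}\,\big(2^{-j},\,1,\,1\big),\qquad
    P^0(j,\cdot)=c_0\,2^{-j}\,\big(e^{-2^j},\,2^{-j^2},\,1\big),
\end{equation*}
where $c$ and $c_0$ are normalizing constants, and let $\obs{i}:=P^\dagger\circ\phi_i^{-1}$. The $j$th block contributes $O(j^22^{-j})$ to $\KL{P^\dagger}{P^0}$, so Theorem~\ref{thm:main} applies.

\subsection{Behavior of the Iterates}

Fix $j$, write $\eta=2^{-j}$, and measure the masses in the $j$th block in units of $c\,2^{-j}$. Let $t_n:=P^{2n}(j,2)/P^{2n}(j,3)$, so that $t_0=2^{-j^2}$. With $s_n:=2t_{n-1}/(1+t_{n-1})$, the two updates of the $n$th cycle produce the masses
\begin{equation*}
    (\eta,\ s_n,\ 2-s_n)\qquad\text{and then}\qquad
    \left(\frac{\eta(1+\eta)}{\eta+s_n},\ \frac{s_n(1+\eta)}{\eta+s_n},\ 1\right).
\end{equation*}
Hence, $t_n\leq2s_n/\eta\leq2^{j+2}t_{n-1}$, and so $s_n\leq2^{1+(n-1)(j+2)-j^2}$.

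Now fix $n\geq1$. For all large $j$, we have $s_n\leq\eta$ and therefore $P^{2n}(j,1)\geq c\,2^{-j-1}$. For large $j$, the point $(j,1)$ thus contributes at least $c\,2^{-j-1}\big(2^j+\log\frac{c}{2c_0}\big)$ to $\int\log p_{2n}\,dP^{2n}$. These lower bounds tend to $c/2$, so $\KL{P^{2n}}{P^0}=\infty$ for every $n\geq1$.

The map $(\phi_1,\phi_2)$ is injective, so the divergences between the $Q^m$ equal those between the $P^m$. The first term in~\eqref{eq:consistency} is therefore infinite for every $n$, while the sum is at most $T_0<\infty$. The condition fails, and the iterates still converge.

%%%%%%%%%%%%
\section{Conclusions and Future Work}\label{sec:conclusions}
%%%%%%%%%%%%

Exact iterative DCI converges to the I-projection whenever the GSIP has a solution of finite KL divergence from the initial measure. The proof reduces to one Cauchy-Schwarz estimate for the minimum of the densities over a cycle. We have not addressed the following two questions.
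\begin{itemize}
    \item \textbf{Rates of Convergence:} The proof shows that $\KL{P^\infty}{P^N}=\sum_{m>N}\delta_m$, but it gives no rate at which this tail decays.
    \item \textbf{Inexact Updates:} In computations, the factors $r_n$ come from density estimates, so~\eqref{eq:law} holds only approximately. It would be useful to know how much error the estimate~\eqref{eq:key} tolerates.
\end{itemize}

\end{document}
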